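\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wn}[1]{\langle #1\rangle_{t}}
\biboptions{sort&compress}
\journal{}

\begin{document}
\begin{frontmatter}
\title{The exact tolerance to arbitrarily varying input delay in consensus tracking of single-input agents without exponentially unstable modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consensus tracking of linear multi-agent systems (MASs) with an unknown leader and matched harmonic disturbances is studied when the input delays vary, with no bound on their rate, in an interval of length $h$. The goal is to keep tracking errors and inputs bounded and to remove the disturbance frequencies from the errors. Let $\bar\omega$ be the highest undamped frequency of the agents and the exosystem. First, for single-input agents with $\bar\omega h\ge 2\pi/3$, an explicit periodic delay is constructed under which no protocol achieves the goal, even if it knows the delay in advance. Then, for controllable agents with any number of inputs and no exponentially unstable mode, a fully distributed pulse protocol is shown to achieve the goal on every directed graph rooted at the leader whenever $\bar\omega h<2\pi/3$. Hence $2\pi/(3\bar\omega)$ is the exact tolerance of such agents with one input. It is also exact with several inputs if the channels have separate delays or if $\bar\omega$ is a disturbance frequency. Finally, for one harmonic oscillator following another, the optimal ultimate error is shown to grow as the reciprocal of the distance to the threshold.
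\end{abstract}
\end{frontmatter}

\section{Introduction}

In consensus tracking, a group of followers has to reproduce the motion of a leader from information about their neighbors. A protocol is fully distributed if its design needs no global information on the graph. Jiang, Peng, Rahmani, Hu and Wen~\cite{jiang} proposed such protocols for linear agents with harmonic disturbances, a leader with bounded input, and a known constant input delay. Their Remark~1 asserts that the results extend to a time-varying delay once an upper bound on it is known, and their conclusion proposes to dispense with that bound as well. Neither place restricts the rate of variation. This paper determines how much variation can be tolerated.

For constant delays, the limits depend on the class of controllers. Middleton and Miller~\cite{middleton} bounded the delay margin that linear time-invariant controllers can give to unstable plants, whereas Miller and Davison~\cite{miller} showed that periodic controllers make it arbitrarily large. For MASs whose agents have no eigenvalue in the open right half-plane, Liu et al.~\cite{liu} designed graph-independent linear protocols that tolerate unknown constant delays in $[0,h]$ when $\omega_Ah<\pi/2$, where $\omega_A$ is the highest undamped frequency of an agent. This is the closest positive result that we know. Its protocols use the delayed input that actually reaches the agent, and its leader has no input.

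For a known time-varying delay $\tau(t)$ with $t-\tau(t)$ increasing, predictor feedback~\cite{krstic} and truncated predictor feedback~\cite{zhou12} handle arbitrarily long delays. The monotonicity fails when commands overtake one another, as they can in a network with several routes. Small-gain and convex optimization methods~\cite{kao,qi,talitckii} give sufficient conditions for uncertain time-varying delays. A classical obstruction is pathological sampling~\cite{kalman}: a sample-and-hold device is a sawtooth delay, and it destroys the controllability of a single-input oscillator of frequency $\omega$ when $\omega h=\pi$. We know of no result that identifies the exact limit for oscillatory agents or harmonic disturbances.

We show that the limit is $\bar\omega h=2\pi/3$ for single-input agents without exponentially unstable modes, and for the multi-input cases listed in Corollary~\ref{cor}. At and above this value, a periodic delay pairs the positive part of a sinusoid with its negative part and delivers the same command to both, so that one phase of the oscillation cannot be influenced at all (Theorem~\ref{thm:no}). The extension announced in~\cite{jiang} is therefore impossible without a further restriction on the delay, whatever protocol is used. Below this value, a well-timed rectangular pulse acts in the desired direction under every delay. This leads to a fully distributed protocol that needs neither the delays, nor the delayed inputs, nor the leader's input (Theorem~\ref{thm:yes}). Compared with the full-state result of~\cite{liu}, the constant rises from $\pi/2$ to its best possible value while the delays become arbitrary functions of time. In return, our protocol is nonlinear.

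The pairing is a monotone transport between the positive and negative parts of a function. Such transport problems have been studied in analysis, for instance by Steinerberger~\cite{stein}. The protocol uses the Duffin--Schaeffer inequality~\cite{duffin}, the low-gain Lyapunov equation of Zhou, Duan and Lin~\cite{zhou08}, a standard internal model~\cite{davison}, and a distributed observer of the kind used in~\cite{liu}.

\section{Preliminaries and model formulation}

\subsection{Mathematical preliminaries}

The graph $\mathcal G$ has a leader $0$ and followers $1,\dots,N$. We put $a_{ij}=1$ if follower $i$ receives information from agent $j\ne i$, and $a_{ij}=0$ otherwise. The matrix $\mathcal L_1=[l_{ij}]\in\R^{N\times N}$ has entries $l_{ii}=\sum_{j=0}^Na_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$. If $\mathcal G$ has a spanning tree rooted at the leader, then $\mathcal L_1$ is a nonsingular $M$-matrix~\cite{qu}. In particular, $-\mathcal L_1$ is Hurwitz and $\mathcal L_1^{-1}\mathbf 1$ has positive entries, where $\mathbf 1$ is the vector of ones.

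The imaginary unit is $\jmath$, the Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^TPx$. For a real number $y$, let $y^-=\max(-y,0)$. A trigonometric polynomial is a finite sum of real sinusoids and a constant; the frequencies need not be commensurate.

\begin{lemma}[\cite{duffin}]\label{lem:ds}
If a trigonometric polynomial $y$ has frequencies at most $\omega$ and $|y|\le M$ on $\R$, then $\dot y^2+\omega^2y^2\le\omega^2M^2$ on $\R$.
\end{lemma}

It follows that $\arccos(y/M)$ is Lipschitz with constant $\omega$. To see this, differentiate $\arccos(y/M')$ for $M'>M$ and let $M'\downarrow M$.

\begin{lemma}[\cite{zhou08}]\label{lem:lyap}
Let $(A_c,B_c)$ be controllable, let all eigenvalues of $A_c\in\R^{m\times m}$ lie on the imaginary axis, and let $\gamma>0$. Then there is $P>0$ with
\begin{equation}\label{eq:lyap}
A_c^TP+PA_c=PB_cB_c^TP-\gamma P,\qquad \|P^{1/2}B_c\|^2\le m\gamma ,
\end{equation}
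and $\|e^{A_ct}\zeta\|_P\le e^{m\gamma|t|/2}\|\zeta\|_P$ for all $\zeta\in\R^m$ and $t\in\R$.
\end{lemma}
\begin{proof}
The matrix $W=\int_0^\infty e^{-\gamma t}e^{-A_ct}B_cB_c^Te^{-A_c^Tt}dt$ is positive definite and satisfies $A_cW+WA_c^T+\gamma W=B_cB_c^T$. Put $P=W^{-1}$. Multiplying by $P$ on both sides gives the equation in~\eqref{eq:lyap}. Multiplying on one side and taking traces gives $\mathrm{tr}(B_c^TPB_c)=m\gamma$. Along $\dot\zeta=A_c\zeta$, these two facts give $|\frac{d}{dt}\|\zeta\|_P^2|\le m\gamma\|\zeta\|_P^2$.
\end{proof}

\subsection{Model formulation}

We take the model of~\cite{jiang} and let the delay vary:
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bv_i+Ew_i,\qquad v_i(t)=u_i(t-\tau_i(t)),\qquad \dot w_i=Sw_i,\qquad i=0,\dots,N.
\end{equation}
Here $x_i\in\R^n$ is the state, $u_i\in\R^p$ is the command, and $v_i$ is the input that reaches the agent. Commands are locally bounded Borel functions that vanish for $t<0$.

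\begin{assumption}\label{as:delay}
The delays $\tau_i$ are Borel functions with values in a known interval $[\tau,\tau+h]$, where $\tau\ge0$ and $h>0$.
\end{assumption}

Such delays are called admissible. Unless stated otherwise, one delay acts on all $p$ components of $u_i$. We speak of \emph{separate delays} when each component may have its own admissible delay.

\begin{assumption}\label{as:ab}
The pair $(A,B)$ is controllable. The disturbances are matched, $E=BF$, the pair $(S,E)$ is observable, and $S$ has simple eigenvalues on the imaginary axis. The exosystem may also be absent.
\end{assumption}

\begin{assumption}\label{as:graph}
The graph has a spanning tree rooted at the leader, and $\|u_0(t)\|\le\epsilon$ for a constant $\epsilon>0$.
\end{assumption}

Let $\omega_A$ and $\omega_S$ be the largest moduli of the eigenvalues of $A$ and of $S$ on the imaginary axis, with the value $0$ if there are none. Put $\bar\omega=\max(\omega_A,\omega_S)$. The tracking error is $\tilde x_i=x_i-x_0$, and follower $i$ measures
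\[
\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)=\sum_{j=1}^Nl_{ij}\tilde x_j .
\]
As in~\cite{jiang}, neighbors may also exchange protocol variables without delay.

\begin{definition}\label{def}
A protocol solves the tracking problem if, for all initial states, admissible delays and leader inputs, every follower has the following two properties.
\begin{itemize}
\item[(P1)] The signals $\tilde x_i$ and $u_i$ are bounded.
\item[(P2)] $\displaystyle\lim_{t\to\infty}\frac1t\int_0^te^{-\jmath\nu s}\tilde x_i(s)\,ds=0$ for every eigenvalue $\jmath\nu$ of $S$.
\end{itemize}
\end{definition}

\begin{remark}
If $\omega_S>0$, then (P2) cannot be strengthened to $\tilde x_i\to0$ for any $h>0$, because of the intersample ripple familiar from sampled-data control. Take $0<\ell\le h$ with $\omega_S\ell<\pi$, and $\tau_1(t)=\tau+(t\bmod\ell)$. Let $u_0=0$ and $w_0=0$, and let $Ew_1$ be a nonzero sinusoid of frequency $\omega_S$. On each interval $(k\ell,k\ell+\ell)$ the input $v_1$ is constant, so $\frac{d}{dt}(\dot{\tilde x}_1-A\tilde x_1)=E\dot w_1$. Let $\varphi\ge0$ be smooth, nonzero and supported in $(0,\ell)$. If $\tilde x_1\to0$, integration by parts gives $\int\varphi(t-k\ell)E\dot w_1\,dt\to0$. But this integral equals $\mathrm{Re}(ce^{\jmath\omega_Sk\ell})$ with $c\ne0$, which does not tend to zero.
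\end{remark}

\section{Main results}

Subsection~\ref{sec:no} proves the impossibility result. Subsection~\ref{sec:pulse} designs a feedback for one agent, and Subsection~\ref{sec:net} turns it into a fully distributed protocol.

\subsection{Delays that no protocol can compensate}\label{sec:no}

\begin{lemma}\label{lem:cancel}
Let $\omega h\ge2\pi/3$, $t_0\in\R$ and $t_k=t_0+k\pi/\omega$. There is an admissible delay $\theta$, periodic and smooth outside a discrete set, such that
\begin{equation}\label{eq:cancel}
\int_{t_k}^{t_{k+1}}\cos\omega(t-t_0)\;u(t-\theta(t))\,dt=0
\end{equation}
for every integer $k$ and every locally bounded Borel function $u$.
\end{lemma}
\begin{proof}
After shifting and scaling time, we may take $\omega=1$ and $t_0=0$. For $0<r<1$ define
\[
a(r)=\arcsin r,\qquad b(r)=\pi-\arcsin(1-r).
\]
These are increasing bijections onto $(0,\pi/2)$ and $(\pi/2,\pi)$, and $\cos a\,da=dr=-\cos b\,db$. Since $\arcsin$ is convex on $[0,1]$,
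\[
0<b-a\le\pi-2\arcsin\tfrac12=\tfrac{2\pi}{3}\le h .
\]
Hence the values
\begin{equation}\label{eq:theta}
\theta(a)=\tau+\frac{h-(b-a)}2,\qquad \theta(b)=\tau+\frac{h+(b-a)}2
\end{equation}
lie in $[\tau,\tau+h]$. Put $\theta(0)=\theta(\pi/2)=\tau$ and extend $\theta$ with period $\pi$. The times $a(r)$ and $b(r)$ both receive the command issued at $\sigma(r)=(a+b-h)/2-\tau$. Therefore
\[
\int_0^\pi\cos t\;u(t-\theta(t))\,dt=\int_0^1u(\sigma(r))\,dr-\int_0^1u(\sigma(r))\,dr=0 .
\]
The other intervals follow by translation.
\end{proof}

\begin{theorem}\label{thm:no}
Let Assumptions~\ref{as:delay}--\ref{as:graph} hold, together with one of the following conditions:
\begin{itemize}
\item[(a)] $\omega_Sh\ge2\pi/3$;
\item[(b)] $\omega_Ah\ge2\pi/3$, and either $p=1$ or the delays are separate;
\item[(c)] $\omega_Ah\ge\pi$.
\end{itemize}
Then there are admissible delays, a leader input and initial disturbance states for which no function $u_1$ gives follower $1$ both (P1) and (P2). The delays can be chosen periodic or, alternatively, of class $C^\infty$.
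\end{theorem}
\begin{proof}
In each case we fix the data first and then suppose that some $u_1$ achieves (P1) and (P2).

(a) Take $u_0=0$ and $w_0=0$, and take $w_1(0)\ne0$ in the real invariant plane of $S$ that belongs to $\pm\jmath\omega_S$. By observability, $Ew_1$ is a nonzero sinusoid. So there are $q_0\in\R^n$ and $t_0$ such that $y(t):=q_0^TEw_1(t)=\cos\omega_S(t-t_0)$. Give follower $1$ the delay of Lemma~\ref{lem:cancel} and put $q(t)=y(t)q_0$. Then
\[
\frac{d}{dt}(q^T\tilde x_1)=(\dot q+A^Tq)^T\tilde x_1+q^TBv_1+y^2 .
\]
Since $u_1$ is bounded, \eqref{eq:cancel} gives
\begin{equation}\label{eq:bdd}
\sup_{t\ge0}\Big|\int_0^tq^TBv_1\,ds\Big|<\infty .
\end{equation}
Average the identity over $[0,t]$ and let $t\to\infty$. The left side tends to $0$ by (P1). The first two terms on the right tend to $0$ by (P2) and~\eqref{eq:bdd}. The last term tends to $1/2$, a contradiction.

(b), (c) Let $q$ be a nonzero real solution of $\dot q=-A^Tq$ that is a sinusoid of frequency $\omega_A$. By controllability, $y=B^Tq$ is not identically zero. In case (b), apply Lemma~\ref{lem:cancel} to each component of $y$ to obtain the delay of the corresponding channel of follower $1$. In case (c), let $\tau_1$ have period $2\pi/\omega_A$, with the value $\tau$ on the first half of each period and $\tau+\pi/\omega_A$ on the second. Then $v_1$ repeats on the second half what it did on the first, while $y$ changes sign. In both cases~\eqref{eq:bdd} holds.

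Take all $w_i=0$, $\tau_0\equiv\tau$ and $u_0(t)=-\epsilon\,y(t+\tau)/\max\|y\|$ for $t\ge0$. Since $\frac{d}{dt}(q^T\tilde x_1)=y^T(v_1-v_0)$,
\[
q(t)^T\tilde x_1(t)=\frac{\epsilon}{\max\|y\|}\int_\tau^t\|y\|^2ds+O(1).
\]
The right side is unbounded, contrary to (P1).

Finally, the delays used above are smooth outside a discrete set. They can be made $C^\infty$, with values still in $[\tau,\tau+h]$, by changing them on neighborhoods of these points of finite total length. This preserves~\eqref{eq:bdd} for every bounded $u_1$, and no other property of the follower's delay was used.
\end{proof}

\begin{remark}
The delay is fixed before the input is chosen. Theorem~\ref{thm:no} therefore covers nonlinear, adaptive, centralized and even noncausal protocols, and estimating the delay cannot help. For $p=1$, case (b) also excludes asymptotic consensus when there is no leader input and no disturbance, since $q^T\tilde x_1$ then has the same value at all times $t_k\ge0$. The construction does need fast variation: $t-\theta(t)$ is not monotone, and the smooth version of $\theta$ has an unbounded derivative.
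\end{remark}

\subsection{Pulse feedback for one agent}\label{sec:pulse}

Fix $\omega>0$ with $\omega h<2\pi/3$, and put
\[
\rho_\pm=\frac{\pi}{2\omega}\pm\frac h2 .
\]
The \emph{pulse aimed at} $t_*$ is the indicator function of $[t_*-\tau-\rho_+,\;t_*-\tau+\rho_-]$, an interval of length $\pi/\omega$. Under any admissible delay it arrives as a function $\chi$ with values in $\{0,1\}$, which equals $1$ for $|t-t_*|\le\rho_-$ and $0$ for $|t-t_*|>\rho_+$. Hence, for every continuous scalar function $y$,
\begin{equation}\label{eq:G}
\int y\chi\,dt\;\ge\;G(y,t_*):=\int_{|t-t_*|\le\rho_-}y\,dt-\int_{\rho_-<|t-t_*|\le\rho_+}y^-\,dt .
\end{equation}
The next lemma shows that mixing frequencies never makes this guarantee useless.

\begin{lemma}\label{lem:pulse}
For every nonzero trigonometric polynomial $y$ with frequencies at most $\omega$, there are $\varsigma\in\{-1,1\}$ and $t_*\ge\tau+\rho_+$ with $G(\varsigma y,t_*)>0$.
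\end{lemma}
\begin{proof}
Normalize $\sup|y|=1$ and let $0<\delta<\pi/6$. Since $y$ is almost periodic, there are $\varsigma$ and $t_*\ge\tau+\rho_+$ with $\varsigma y(t_*)\ge\cos\delta$. We have $\omega\rho_++\delta<\pi$, so Lemma~\ref{lem:ds} gives
\[
\varsigma y(t)\ge\cos(\omega|t-t_*|+\delta)\qquad\text{for }|t-t_*|\le\rho_+ .
\]
The functional $G$ is nondecreasing in its first argument. As $\delta\to0$, its value on the right side tends to
\begin{equation}\label{eq:key}
\frac2\omega\cos\frac{\omega h}2-\frac2\omega\Big(1-\cos\frac{\omega h}2\Big)=\frac2\omega\Big(2\cos\frac{\omega h}2-1\Big),
\end{equation}
which is positive because $\omega h<2\pi/3$.
\end{proof}

Now consider the system
\begin{equation}\label{eq:one}
\dot z=\mathsf Az+\mathsf Bv+d,\qquad v(t)=u(t-\theta(t))\in\R^p,
\end{equation}
with an admissible delay $\theta$, or with separate delays. Suppose that $(\mathsf A,\mathsf B)$ is controllable, that $\mathsf A$ has no eigenvalue with positive real part, and that its imaginary eigenvalues have modulus at most $\omega$. Only $z+e$ is measured, and the signals $d$ and $e$ are locally bounded.

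A linear change of coordinates splits~\eqref{eq:one} into a Hurwitz block and a controllable block $(A_c,B_c)$ with state $\zeta\in\R^m$ and imaginary eigenvalues. If $m=0$, we take $u=0$. Otherwise, let $\mathcal Y$ be the finite-dimensional space of functions $y:\R\to\R^p$ annihilated by $\pi_c(d/dt)$, where $\pi_c$ is the characteristic polynomial of $A_c$. Let $\mathcal T$ be its subspace of bounded functions. The components $y_l$ of a function in $\mathcal T$ are trigonometric polynomials with frequencies at most $\omega$. For $T\ge\tau+2\rho_+$ and $y\in\mathcal Y$, define
\begin{equation}\label{eq:J}
J_T(y)=\max\big\{0,\;G(\varsigma y_l,t_*):\ 1\le l\le p,\ \varsigma=\pm1,\ \tau+\rho_+\le t_*\le T-\rho_+\big\}.
\end{equation}
This function is continuous and positively homogeneous in $y$, and nondecreasing in $T$. By Lemma~\ref{lem:pulse}, the open sets $\{J_T>0\}$ cover the unit sphere of $\mathcal T$. By compactness we can fix $T$, write $J=J_T$, and find $K>0$ with
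\begin{equation}\label{eq:Phi}
\Phi(y):=\int_0^T\|y\|^2dt-2KJ(y)^2\le0\qquad\text{for all }y\in\mathcal T .
\end{equation}

Let $P$ be the matrix of Lemma~\ref{lem:lyap}, with $\gamma$ to be chosen, and put $y_\zeta(t)=-B_c^TPe^{A_ct}\zeta$. Then $y_\zeta\in\mathcal Y$. The \emph{pulse feedback} works as follows. At time $kT$ it reads the measured value $\hat\zeta$ of $\zeta$. If $J(y_{\hat\zeta})=0$, it does nothing until the next sample. Otherwise it selects a maximizer $(l,\varsigma,t_*)$ in~\eqref{eq:J} and sends, on channel $l$, the pulse aimed at $kT+t_*$ multiplied by $\varsigma KJ(y_{\hat\zeta})$. By the range of $t_*$, this pulse is both issued and delivered within $[kT,kT+T]$.

Given $\beta>0$, we write $\wn{f}=\sup_{0\le s\le t}e^{-\beta(t-s)}\|f(s)\|$.

\begin{lemma}\label{lem:iss}
For sufficiently small $\gamma>0$ there are $C,\beta>0$ such that, for all admissible delays, system~\eqref{eq:one} with the pulse feedback satisfies
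\begin{equation}\label{eq:iss}
\wn{z}+\wn{u}+\wn{v}\le C\big(e^{-\beta t}\|z(0)\|+\wn{d}+\wn{e}\big),\qquad t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Firstly, let $d=e=0$ and $\|\zeta(0)\|_P=1$, and write $y=y_{\zeta(0)}$. The estimates below hold as $\gamma\to0$, uniformly in $\zeta(0)$ and the delay; note that $T$ and $K$ do not depend on $\gamma$. Lemma~\ref{lem:lyap} gives
\begin{equation}\label{eq:ybound}
\|y(t)\|\le\sqrt{m\gamma}\,e^{m\gamma|t|/2},\qquad t\in\R .
\end{equation}
Thus $\|v\|\le KJ(y)=O(\gamma^{1/2})$ and $\|B_cv\|_P=O(\gamma)$ on $[0,T]$. By variation of constants, $\|\zeta(t)-e^{A_ct}\zeta(0)\|_P=O(\gamma)$ on this interval, so
\[
\|\zeta(t)\|_P^2=1+O(\gamma),\qquad B_c^TP\zeta(t)=-y(t)+O(\gamma^{3/2}).
\]
From~\eqref{eq:lyap},
\[
\frac{d}{dt}\|\zeta\|_P^2=\|B_c^TP\zeta\|^2-\gamma\|\zeta\|_P^2+2(B_c^TP\zeta)^Tv ,
\]
and~\eqref{eq:G} gives $\int_0^Ty^Tv\,dt\ge KJ(y)^2$. Integration yields
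\[
\|\zeta(T)\|_P^2\le1-\gamma T+\gamma\,\Phi(y/\sqrt\gamma)+O(\gamma^2).
\]
By~\eqref{eq:ybound}, the functions $y/\sqrt\gamma$ stay in a bounded subset of $\mathcal Y$. Each of their limit points as $\gamma\to0$ is bounded by $\sqrt m$ on all of $\R$, and hence lies in $\mathcal T$. By~\eqref{eq:Phi} and continuity, $\Phi(y/\sqrt\gamma)\le o(1)$ uniformly. So for small $\gamma$ there is $\lambda<1$ such that, by homogeneity,
\begin{equation}\label{eq:contract}
\|\zeta(T)\|_P\le\lambda\|\zeta(0)\|_P
\end{equation}
for every initial state and delay. Fix such a $\gamma$.

Secondly, let $d$ and $e$ be arbitrary. On $[kT,kT+T]$, compare $\zeta$ with the undisturbed solution that starts at the measured value $\hat\zeta$ and receives the same input $v$. That solution obeys~\eqref{eq:contract}, and the difference of the two solves a linear equation driven only by $d$. Hence
\[
\|\zeta(kT+T)\|_P\le\lambda\|\zeta(kT)\|_P+C\Big(\|e(kT)\|+\sup_{[kT,kT+T]}\|d\|\Big).
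\]
For $kT\le t<kT+T$, the norms of $\zeta(t)$, of the current pulse and of its delayed version are at most $C(\|\zeta(kT)\|+\|e(kT)\|+\sup_{[kT,t]}\|d\|)$. Choose $\beta>0$ with $\lambda e^{\beta T}<1$ and smaller than the decay rate of the Hurwitz block. Iterating the recursion proves~\eqref{eq:iss} for $\zeta$, $u$ and $v$. The Hurwitz block is driven by $v$ and $d$, so it satisfies the same estimate.
\end{proof}

\subsection{Fully distributed consensus tracking}\label{sec:net}

Suppose that $A$ has no eigenvalue with positive real part and that $\bar\omega h<2\pi/3$. Fix $\omega>0$ with $\omega\ge\bar\omega$ and $\omega h<2\pi/3$.

We first add an internal model. For each eigenvalue $\jmath\nu$ of $S$, let
\[
\mathcal N_\nu=\{X\in\mathbb C^n:(\jmath\nu I-A)X\in B\,\mathbb C^p\},
\]
and let $R_\nu$ be the conjugate transpose of a matrix whose columns are an orthonormal basis of $\mathcal N_\nu$. Choose these bases so that $R_{-\nu}=\overline{R_\nu}$. Define $(\mathsf A,\mathsf B)$ as the real form of the system
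\[
\dot x=Ax+Bv,\qquad \dot\eta_\nu=\jmath\nu\eta_\nu+R_\nu x,\qquad \eta_{-\nu}=\overline{\eta_\nu}.
\]
Its eigenvalues are those of $A$ and $S$.

This pair is controllable. Indeed, let $(q,(q_\nu))$ be a left eigenvector with $qB=0$. If some $q_\nu\ne0$, then the eigenvalue is $\jmath\nu$, the other $q_{\nu'}$ vanish, and $q_\nu R_\nu=q(\jmath\nu I-A)$. The right side vanishes on $\mathcal N_\nu$, whereas the restriction of $R_\nu$ to $\mathcal N_\nu$ is surjective. This is a contradiction. So all $q_\nu$ vanish, and then $q=0$ because $(A,B)$ is controllable. Thus Lemma~\ref{lem:iss} applies to $(\mathsf A,\mathsf B)$.

Follower $i$ runs the following equations from zero initial values:
\begin{equation}\label{eq:protocol}
\begin{aligned}
\dot g_i&=1-\sum_{j=1}^Nl_{ij}g_j, & c_i&=\kappa(1+g_i)^2,\\
\dot{\hat x}_i&=A\hat x_i+c_i\Big(\xi_i-\sum_{j=1}^Nl_{ij}\hat x_j\Big),\qquad & \dot\eta_{i\nu}&=\jmath\nu\eta_{i\nu}+R_\nu\hat x_i .
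\end{aligned}
\end{equation}
It obtains $u_i$ from the pulse feedback for $(\mathsf A,\mathsf B)$, with $(\hat x_i,(\eta_{i\nu}))$ as the measured state. The variables $g_i$ adapt the observer gains to the graph, and $\kappa>0$ is a constant. Only $g_j$ and $\hat x_j$ are passed between neighbors.

\begin{theorem}\label{thm:yes}
Let Assumptions~\ref{as:delay}--\ref{as:graph} hold, with or without separate delays. Suppose that $A$ has no eigenvalue with positive real part and that $\bar\omega h<2\pi/3$. Then the parameters of~\eqref{eq:protocol} and of the pulse feedback can be chosen from $A,B,S,\tau,h$ alone so that the protocol solves the tracking problem. Moreover,
\begin{equation}\label{eq:ub}
\|\tilde x_i(t)\|+\|u_i(t)\|\le C'e^{-\beta t}+C_0D,\qquad D=\max_j\sup_{s\ge0}\|E(w_j(s)-w_0(s))-Bv_0(s)\| .
\end{equation}
The constants $C_0,\beta>0$ depend only on $A,B,S,\tau,h$, while $C'$ may depend on the graph and the trajectory.
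\end{theorem}
\begin{proof}
Between sampling times, the states obey linear differential equations with bounded coefficients and inputs, so they exist for all $t\ge0$. Put $e_i=\hat x_i-\tilde x_i$ and $f_i=B(v_i-v_0)+E(w_i-w_0)$. Then $f_i\in B\,\R^p$, $\|f_i\|\le\|B\|\|v_i\|+D$, and
\begin{equation}\label{eq:err}
\dot{\tilde x}_i=A\tilde x_i+f_i,\qquad \dot e_i=Ae_i-c_i\sum_{j=1}^Nl_{ij}e_j-f_i .
\end{equation}
The state $z_i=(\tilde x_i,(\eta_{i\nu}))$ obeys~\eqref{eq:one} with disturbance $(f_i-Bv_i,(R_\nu e_i))$ and measurement error $(e_i,0)$. Let $Z(t)=\max_i(\wn{z_i}+\wn{u_i}+\wn{v_i})$. By Lemma~\ref{lem:iss}, there is $C_1$, depending only on $A,B,S,\tau,h$, such that
\begin{equation}\label{eq:Z}
Z(t)\le C_1\Big(e^{-\beta t}\max_i\|z_i(0)\|+D+\max_i\wn{e_i}\Big).
\end{equation}
Choose
\begin{equation}\label{eq:kappa}
\kappa\ge\max\big\{4,\;8C_1\|B\|,\;4(\|A\|+\beta+\bar\omega)\big\}.
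\end{equation}

Firstly, we estimate the observer error. The vector $g$ converges to $g^*=\mathcal L_1^{-1}\mathbf 1>0$, so $c_i\to c_i^*=\kappa(1+g_i^*)^2$. Put $g_0^*=0$ and $r_i=g_i^*/(1+g_i^*)$. Then $r_0=0$, and $0<r_i<1$ for the followers. The function $s\mapsto s/(1+s)$ is concave, so $r_i-r_j\ge(g_i^*-g_j^*)/(1+g_i^*)^2$. Multiplying by $a_{ij}$ and summing over $j=0,\dots,N$ gives
\begin{equation}\label{eq:super}
c_i^*\sum_{j=1}^Nl_{ij}r_j\ge\kappa .
\end{equation}
Hence $c_i(t)\sum_jl_{ij}r_j\ge\kappa/2$ for all $i$ after some time $t_1$.

The function $V=\max_i\|e_i\|/r_i$ is locally Lipschitz and dominates every $\|e_i\|$. For almost every $t\ge t_1$ with $V(t)>0$, a maximizing index $i$ satisfies
\[
r_i\dot V\le\|A\|\|e_i\|-c_i\sum_{j=1}^Nl_{ij}\|e_j\|+\|f_i\|\le-\Big(\frac\kappa2-\|A\|\Big)V+\|f_i\| .
\]
By~\eqref{eq:kappa} and $r_i<1$, it follows that $\dot V\le-\beta V$ at almost every such time at which $V>(4/\kappa)\max_j\|f_j\|$. Thus, on any interval $[t_1,t]$, the function $e^{\beta s}V(s)$ cannot increase while it exceeds $(4/\kappa)e^{\beta t}\max_j\wn{f_j}$. Therefore
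\[
\max_i\wn{e_i}\le C_2e^{-\beta t}+\frac4\kappa\big(\|B\|Z(t)+D\big),\qquad C_2=\sup_{s\le t_1}e^{\beta s}V(s).
\]
Substituting this into~\eqref{eq:Z} and using~\eqref{eq:kappa} gives $Z\le C_3e^{-\beta t}+2C_1D+Z/2$ for a constant $C_3$. This proves~\eqref{eq:ub} with $C_0=4C_1$. In particular, (P1) holds and all signals are bounded.

Secondly, we prove (P2). Fix an eigenvalue $\jmath\nu$ of $S$. The averages of $e^{-\jmath\nu s}\tilde x_i(s)$ and $e^{-\jmath\nu s}e_i(s)$ over $[0,t]$ are bounded. Take any sequence of times tending to infinity along which they converge, say to $X_i$ and $Y_i$, for all $i$. It suffices to show that $X_i=0$. Multiply the equations for $\tilde x_i$, $\eta_{i\nu}$ and $\hat x_i$ by $e^{-\jmath\nu s}$, average, and integrate by parts. The boundary terms vanish in the limit, and we obtain
\[
X_i\in\mathcal N_\nu,\qquad R_\nu(X_i+Y_i)=0,\qquad c_i^*\sum_{j=1}^Nl_{ij}Y_j=-(\jmath\nu I-A)(X_i+Y_i).
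\]
The first two relations give $\|X_i\|=\|R_\nu X_i\|\le\|Y_i\|$. Let $i$ attain $M=\max_j\|Y_j\|/r_j$. The third relation and~\eqref{eq:super} give
\[
\kappa M\le c_i^*\sum_{j=1}^Nl_{ij}\|Y_j\|\le c_i^*\Big\|\sum_{j=1}^Nl_{ij}Y_j\Big\|\le2(\bar\omega+\|A\|)M .
\]
By~\eqref{eq:kappa}, $M=0$. Hence all $Y_j$ and all $X_j$ vanish.
\end{proof}

Theorems~\ref{thm:no} and~\ref{thm:yes} together give the exact limit.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:delay}--\ref{as:graph} hold, and let $A$ have no eigenvalue with positive real part. Suppose that $p=1$, or that the delays are separate, or that $\omega_S\ge\omega_A$. Then the tracking problem is solvable if and only if
\[
\bar\omega h<\frac{2\pi}3 .
\]
Whenever it is solvable, a fully distributed protocol solves it.
\end{corollary}

\begin{remark}
The threshold does not depend on the graph, on the minimal delay $\tau$, on the lower frequencies, or on the Jordan structure of $A$. It is the same for a centralized controller that knows the delays as for a distributed one that does not.
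\end{remark}

\begin{remark}
Disturbance rejection fails abruptly. Let $p=1$ and let $A$ be Hurwitz. For $\omega_Sh<2\pi/3$, the frequency $\omega_S$ is removed from the error completely. For $\omega_Sh\ge2\pi/3$, take $u_0=0$, $w_0=0$, $Fw_1=\cos\omega_St$ and the delay of Lemma~\ref{lem:cancel} with $t_0=0$. For bounded $u_1$, every limit point of the average in (P2) at $\nu=\omega_S$ has the form $(\jmath\omega_SI-A)^{-1}B(\frac12+\jmath\alpha)$ with $\alpha$ real. Its norm is at least the value obtained with $u_1=0$, so this frequency cannot be attenuated at all.
\end{remark}

\section{Examples}

\textbf{Example 1.} The simulations of~\cite{jiang} use
\[
A=\begin{bmatrix}-4&1\\1&0\end{bmatrix},\qquad B=E=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}
\]
and the delay $0.09$. Here $\omega_S=1$. By Theorem~\ref{thm:no}(a), no protocol solves the tracking problem for these agents if the delay may vary in $[0.09,\,2.19]$. Since $A$ has a positive eigenvalue, Theorem~\ref{thm:yes} does not apply, and the tolerance of these agents may be smaller.

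\medskip
\textbf{Example 2.} This example shows how the best accuracy deteriorates near the threshold. Take one follower, no disturbance, and
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \frac\pi2<h<\frac{2\pi}3 .
\]
Write $z=\tilde x_1$, which the follower measures. Let $\mathcal R(h)$ be the infimum over causal protocols of the worst value of $\limsup_{t\to\infty}\|z(t)\|$. With $\Gamma=4\cos(h/2)-2$ and $T=\tau+h+2\pi$, we claim that
\begin{equation}\label{eq:rate}
\frac{2(2h-\pi)}{2+\pi}\,\frac\epsilon\Gamma\;\le\;\mathcal R(h)\;\le\;33\,T\,\frac\epsilon\Gamma .
\end{equation}
Since $\Gamma\sim\sqrt3\,(2\pi/3-h)$, the optimal error has the order $\epsilon/(2\pi/3-h)$ as $h\uparrow2\pi/3$ with $\tau$ fixed.

For the lower bound, put $\mu=\Gamma/(2h-\pi)$, $\psi(t)=\mathrm{sgn}\cos t$ and $y=\cos t+\mu\psi$. On $[0,\pi/2]$ the primitive $Y(a)=\sin a+\mu a$ is increasing and concave. The choice of $\mu$ gives $Y((\pi-h)/2)=M/2$, where $M=Y(\pi/2)$. Repeat the proof of Lemma~\ref{lem:cancel} with
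\[
a(r)=Y^{-1}(r),\qquad b(r)=\pi-Y^{-1}(M-r),\qquad 0<r<M .
\]
Convexity of $Y^{-1}$ gives $b-a\le h$. So~\eqref{eq:theta} defines an admissible delay with $\int_0^{k\pi}yv_1\,dt=0$ for every command and every $k$. Let the leader produce $v_0=-\epsilon\psi$ for $t\ge\tau$, and put $f=v_1-v_0=\dot z_2+z_1$. Then $\int_0^{k\pi}yf\,dt\ge2\epsilon k-O(1)$. On the other hand, if $R=\limsup\|z\|$ is finite, then
\[
\int_0^{k\pi}yf\,dt=\big[z_1\sin t+z_2\cos t\big]_0^{k\pi}+\mu\int_0^{k\pi}\psi(\dot z_2+z_1)\,dt\le\mu(2+\pi)Rk+o(k),
\]
because $\psi$ has $k$ jumps of size $2$. Hence $R\ge2\epsilon/((2+\pi)\mu)$, as claimed.

For the upper bound, take $\omega=1$ and sample with period $T$. The unit vector $e^{-At}B$ rotates at unit speed, and the interval $[\tau+\rho_+,T-\rho_+]$ has length $\pi$. So for $z(0)\ne0$ there are $t_*$ in this interval and a sign $\varsigma$ with $\varsigma e^{-At_*}B=-z(0)/\|z(0)\|$. Send the pulse aimed at $t_*$, multiplied by $\varsigma\|z(0)\|/10$. If $u_0=0$, then
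\[
\frac{\|z(T)\|^2}{\|z(0)\|^2}=\Big(1-\frac{I_c}{10}\Big)^2+\Big(\frac{I_s}{10}\Big)^2,\qquad I_c+\jmath I_s=\int\chi(t_*+s)e^{\jmath s}ds .
\]
Let $U$ be the set on which $\chi(t_*+s)$ differs from the indicator of $\{|s|\le\rho_-\}\cup\{\pi/2\le|s|\le\rho_+\}$. By~\eqref{eq:key} and symmetry,
\[
\Gamma\le I_c=\Gamma+\int_U|\cos s|\,ds\le2,\qquad |I_s|\le\int_U|\sin s|\,ds .
\]
The set $U$ splits into four parts $U_j$, each contained in an interval on which $|\cos s|$ is monotone. Let $m_j=\int_{U_j}|\sin s|\,ds$. The substitution $r=|\cos s|$ gives $\int_{U_j}|\cos s|\,ds\ge\int_{U_j}|\cos s\sin s|\,ds\ge m_j^2/2$. Hence $I_s^2\le4\sum_jm_j^2\le8I_c$, and the ratio above is at most $1-I_c/10\le1-\Gamma/10$.

Repeating this in every period, and including the leader's input, gives
\[
\|z(kT+T)\|\le(1-\Gamma/20)\|z(kT)\|+T\epsilon .
\]
So $\limsup_k\|z(kT)\|\le20T\epsilon/\Gamma$. Between samples, $\|z\|\le(1+\pi/6)\|z(kT)\|+T\epsilon$. Since $\Gamma\le2$, the upper bound in~\eqref{eq:rate} follows.

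\medskip
\textbf{Example 3.} The three alternative hypotheses of Corollary~\ref{cor} cannot all be dropped. Take $A$ as in Example~2, $B=I_2$, no disturbance, one delay for both channels, and $h<\pi$. In a period of length $T=\tau+3h$, send $u(t)=-\gamma e^{A(t+\tau+h/2)}z(0)$ for $0\le t\le2h$, and zero afterwards. The command is delivered on a set of measure between $h$ and $3h$. On that set, $e^{-At}v(t)$ equals $-\gamma z(0)$ rotated by an angle of at most $h/2$. Thus, in the absence of perturbations,
\[
\|z(T)\|^2\le\big(1-2\gamma h\cos(h/2)+9\gamma^2h^2\big)\|z(0)\|^2 .
\]
For small $\gamma$ this is the contraction~\eqref{eq:contract}. The rest of the proof of Lemma~\ref{lem:iss} and the proof of Theorem~\ref{thm:yes} then apply unchanged. By Theorem~\ref{thm:no}(c), the exact threshold for these agents is $h=\pi$.

\section{Conclusion}

A known bound on a time-varying input delay does not suffice for consensus tracking with an unknown leader and harmonic disturbances. For controllable single-input agents without exponentially unstable modes, and delays of unrestricted rate, the tracking problem is solvable exactly when the delay varies by less than one third of the shortest undamped period of the agents and the exosystem. A fully distributed protocol attains this limit. Three cases are not settled here. With several inputs under one delay and $\omega_A>\omega_S$, the threshold lies between $2\pi/(3\omega_A)$ and $\pi/\omega_A$, and both ends occur. For exponentially unstable agents we have only the necessary conditions of Theorem~\ref{thm:no}. Under a prescribed bound on the rate of the delay, the condition $\bar\omega h<2\pi/3$ remains sufficient in the setting of Theorem~\ref{thm:yes}, but we have not shown it to be necessary.

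\end{document}
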